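\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\one}{\mathbf{1}}

\title{Nonparametric estimation of joint distributions for coordinatewise unordered pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two independent random vectors in $\mathbb{R}^d$, with distribution functions $F$ and $G$, are observed $n$ times through their coordinatewise minimum and maximum. The order is thus lost separately in each of the $d$ pairs. We show that $F$ and $G$ are identified up to exchanging a block of coordinates which is independent of the rest in both vectors. When $F\ge G$ and $d$ is fixed, a minimum distance estimator attains the minimax rate $n^{-1/4}$ in the supnorm.

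The main result lets $d$ grow. Assume that $F\ge G$, or that the bivariate marginals satisfy a connectivity condition. Consider the thresholds which, with probability at least $1-1/n$, are exceeded by at most $s\ge2$ of the $2d$ measurements. For $\log^3n\le d\le n^{1/6}$, the minimax risk on these thresholds is $\exp\{-\Theta(\min(\log n,s^{-1}\log^2n))\}$, up to constant factors. It tends to zero if and only if $s=o(\log^2n)$. Under the same assumptions on $F$ and $G$, uniformly consistent estimation on all of $\mathbb{R}^d$ is possible when $d=o(\log^2n)$ and impossible when $d\ge\log^3n$. The range in between is left open.
\end{abstract}

\noindent {\em Keywords}: identifiability; minimax rate; minimum distance estimation; unordered pairs; unphased data.

\noindent {\em AMS Classification}: Primary 62G05; Secondary 62G20, 62G30.

\section{Introduction}

Given $n$ independent copies of a random vector in $\mathbb{R}^d$, the empirical distribution function has a supnorm error of order at most $(d/n)^{1/2}$ (see e.g.\ \cite{DL01}). This needs no assumption on the distribution, and the dimension may be almost as large as the sample size.

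Less can be learned from unordered pairs, a type of data studied in \cite{H73} and \cite{LQ11}. For two independent real variables of which only the minimum and the maximum are recorded, Dumitrescu and Khmaladze \cite{DK19} found that a difference between the marginals becomes detectable at the order $n^{-1/4}$. Dumitrescu and Harcourt \cite{DH21} estimated the two marginals at a point by the roots of a quadratic equation. They proved uniform consistency and weak convergence on the set where the marginals are separated, and noted that the roots can be labelled if one marginal dominates the other. Polynomial roots were used earlier by Lamy \cite{L12} for anonymous bids. Recently, Hlibiciuc and Leahu \cite{HL26} showed that the joint law of the minimum and the maximum determines the marginals up to interchange, and gave finite-sample error bounds.

In these results the order is lost once per observation. Here we study two independent vectors $X\sim F$ and $Y\sim G$ for which it is lost $d$ times: we see the unordered pairs $\{X_1,Y_1\},\ldots,\{X_d,Y_d\}$, but not which of the $2d$ values belong together. We first describe all pairs $(F,G)$ which produce the same observations (Theorem \ref{ident}). We then show that, for fixed $d$ and $F\ge G$, the rate $n^{-1/4}$ is attained on the whole space without any separation (Theorem \ref{fixed}).

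Our main result determines how far into the lower tail estimation can go when $d$ is large. Call a threshold $x$ of depth $s$ if, with probability at least $1-1/n$, at most $s$ of the $2d$ measurements exceed the corresponding coordinate of $x$. Suppose that $F\ge G$, or that the pair is linked in the sense of Section \ref{estimation}, which allows the marginals to cross. For large $n$, $\log^3n\le d\le n^{1/6}$ and $s\ge2$, the minimax supnorm risk $R_n(s)$ on the thresholds of depth $s$ satisfies
\begin{equation}
c\,e^{-Cr_n(s)}\le R_n(s)\le C\,e^{-c\,r_n(s)},\qquad r_n(s)=\min\Big\{\log n,\ \frac{\log^2n}{s}\Big\},\label{main}
\end{equation}
with absolute constants $c,C>0$ (Corollary \ref{cor}). In each class, one estimator attains the upper bound for all $s$. On the whole space, with $F\ge G$, the sample size needed for a small fixed error lies between $\exp(cd^{1/3})$ and $\exp\{O(d^{1/2})\}$. It is linear in $d$ when the order is observed.

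The model comes from genetics. A karyotype contains many pairs of homologous chromosomes, each unordered separately, and $F$ and $G$ are the joint laws of the maternal and paternal measurements. With discrete coordinates the data are unphased genotypes. The usual estimators of haplotype frequencies, such as those of \cite{ES95} and \cite{HH06}, assume that $F=G$. In that case $F$ is the square root of the distribution function of the coordinatewise maximum, so it can be estimated uniformly whenever $d=o(n)$. Our lower bound shows that this fails once the parents may differ, even if one of the two laws is known.

The proofs use some known ideas. Identification by factorizing a product of distribution functions appears, for bivariate normal laws, in \cite{AG78}. Bounding the constant term of a generating function by its values near $1$ is a method of \cite{BEK99}, and related arguments are used for population recovery in \cite{MS13} and \cite{PSW17}. There the generating function is observed through a known linear operator, whereas we observe a product of two unknown factors. Separating these factors is the main step below. The lower bound uses priors with matching moments, as in \cite{LNS99} and \cite{CL11}.

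\section{Joint distributions estimation}
\label{estimation}

Let $X$ and $Y$ be independent random vectors in $\mathbb{R}^d$ with arbitrary distribution functions $F$ and $G$. We observe $n$ independent copies of $(U,V)$, where $U_j=\min\{X_j,Y_j\}$ and $V_j=\max\{X_j,Y_j\}$. Let $H$ be the distribution function of $(U,V)$ and $H_n$ its empirical version.

Arguments of distribution functions may have coordinates equal to $+\infty$. We write $\|\cdot\|_B$ for the supnorm on a set $B$, and $\|\cdot\|$ when there is no restriction. For $A\subset\{1,\ldots,d\}$, $F_A$ is the marginal distribution function of $(X_j)_{j\in A}$, with $F_\emptyset=1$. Primes mark objects which belong to a second pair $(F',G')$. The positive constants $c$ and $C$ are absolute, $C_d$ depends only on $d$, and all may change from line to line.

The argument of \cite{DH21} has a direct extension, because
$$F(x)G(x)=\pr(V\le x),\qquad \sum_AF_A(x)G_{A^c}(x)=E\prod_{j=1}^d\big(\one_{\{U_j\le x_j\}}+\one_{\{V_j\le x_j\}}\big).$$
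Once all proper marginals are known, these give the product and the sum of $F(x)$ and $G(x)$. However, the resulting recursion takes a square root of the error at each of its $d$ stages, which leads only to a bound of order $n^{-1/2^{d+1}}$. We work instead with generating functionals.

Let ${\cal Z}$ be the convex set of all $z=(z_1,\ldots,z_d)$ in which each $z_j$ is a finite convex combination of indicators $\one_{(-\infty,t]}$, $t\in(-\infty,\infty]$. Put
$$p(z)=E\prod_jz_j(X_j),\qquad q(z)=E\prod_jz_j(Y_j).$$
These are convex combinations, with the same weights, of values of $F$ and of $G$. Likewise, $p(z)q(z)=E\prod_jz_j(U_j)z_j(V_j)$ is a convex combination of values of $H$. Therefore
\begin{equation}
\|pq-p'q'\|_{\cal Z}\le\|H-H'\|.\label{prod}
\end{equation}
Let $z^A$ be obtained from $z$ by replacing $z_j$ with the constant $1$ for all $j\notin A$, and let $z^{-j}$ be obtained by replacing $z_j$ alone. Write $p_A(z)=p(z^A)$, so that $p\le p_A\le1$. For functions $f$ and $g$ on ${\cal Z}$, define
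$$W_j(f,g)(z)=f(z)g(z^{-j})-f(z^{-j})g(z).$$
This measures how much the ratio $f/g$ depends on $z_j$.

\begin{lemma}
\label{wronski}
Let $f,g,f',g':{\cal Z}\to[0,1]$ be affine in each $z_j$, with $\|fg-f'g'\|_{\cal Z}\le\eta$. Then $|W_j(f',f)\,W_j(f',g)|\le8\eta$ on ${\cal Z}$, for every $j$.
\end{lemma}

{\bf Proof.} Fix $z$ and $j$. Let the subscript $t$ denote evaluation with $z_j$ replaced by $1-t+tz_j$. The product in question equals
$$(f_1')^2f_0g_0-f_0'f_1'\,(4f_{1/2}g_{1/2}-f_0g_0-f_1g_1)+(f_0')^2f_1g_1.$$
Replacing each $f_tg_t$ by $f_t'g_t'$ changes this by at most $8\eta$ and turns it into $W_j(f',f')W_j(f',g')=0$. \hfill $\Box$

\begin{theorem}
\label{ident}
For any two pairs $(F,G)$ and $(F',G')$, the following are equivalent.

{\rm (i)} $H=H'$.

{\rm (ii)} $pq=p'q'$ on ${\cal Z}$.

{\rm (iii)} For some $A\subset\{1,\ldots,d\}$,
$$F=F_AF_{A^c},\qquad G=G_AG_{A^c},\qquad F'=G_AF_{A^c},\qquad G'=F_AG_{A^c}.$$
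\end{theorem}

{\bf Proof.} Under (iii), exchanging the coordinates in $A$ between $X$ and $Y$ gives independent vectors with laws $F'$ and $G'$ and leaves $(U,V)$ unchanged. Thus (iii) implies (i). By \eqref{prod}, (i) implies (ii).

Assume (ii). All functions below are polynomials along segments of ${\cal Z}$, so a product of two of them vanishes identically only if one factor does. Ratios are taken where all $z_j$ are bounded away from zero, and the resulting polynomial identities extend to ${\cal Z}$ by continuity.

Let $A=\{j:W_j(p,p')\not\equiv0\}$. For $j\notin A$, the ratio $p'/p$ is unchanged by $z\mapsto z^{-j}$, and hence $pp'_A=p'p_A$. Apply Lemma \ref{wronski} with $\eta=0$ to this identity and to $pq=p'q'$. We obtain
$$W_j(p,p')W_j(p,p_A)\equiv0,\qquad W_j(p,p')W_j(p,q')\equiv0.$$
Thus, for $j\in A$, the ratios $p/p_A$ and $q'/p$ are unchanged by $z\mapsto z^{-j}$. Evaluating them at $z^{A^c}$ gives $p=p_Ap_{A^c}$ and $q'=p_Aq'_{A^c}$. It follows that $p'=p'_Ap_{A^c}$ and $q=p'q'/p=p'_Aq'_{A^c}$. In particular $q_A=p'_A$ and $q_{A^c}=q'_{A^c}$, which proves (iii). \hfill $\Box$

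\medskip
We call two such pairs equivalent. The choice $A=\{1,\ldots,d\}$ is the interchange of $F$ and $G$, which is always possible. We shall use two conditions which exclude all other ambiguity.

A pair is {\em ordered} if $F\ge G$ everywhere. Two equivalent ordered pairs coincide, since (iii) then forces $F_A=G_A$. For the second condition, put
$$\Gamma_{jl}=\|F_{\{j,l\}}G_jG_l-G_{\{j,l\}}F_jF_l\|,\qquad j\ne l.$$
This compares the dependence between coordinates $j$ and $l$ in the two vectors. For $m>0$, a pair is {\em $m$-linked} if the graph on $\{1,\ldots,d\}$ with an edge wherever $\Gamma_{jl}\ge m$ is connected. Under (iii), $\Gamma_{jl}=0$ for $j\in A$ and $l\notin A$, so a linked pair is identified up to interchange.

We take $(F_n,G_n)$ to be a pair $(F',G')$ which minimizes $\|H'-H_n\|$. The {\em ordered estimator} minimizes over ordered pairs, and the {\em unrestricted estimator} over all pairs.

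To see that these exist, round each coordinate up to the next value observed in that coordinate, or down to the largest one if there is none. This monotone map fixes the data, preserves the ordering of a pair, and does not increase $\|H'-H_n\|$. The minimization thus reduces to a compact finite-dimensional problem which depends only on the ranks, so a measurable minimizer exists.

If the true pair belongs to the class used and $H'$ corresponds to $(F_n,G_n)$, then
\begin{equation}
\|H'-H\|\le2\|H_n-H\|.\label{mindist}
\end{equation}
Lower orthants in $\mathbb{R}^{2d}$ have Vapnik--Chervonenkis dimension $2d$. By \cite[Chapters 2--4]{DL01}, for $t>0$,
\begin{equation}
E\|H_n-H\|\le C(d/n)^{1/2},\qquad \pr\big(\|H_n-H\|>E\|H_n-H\|+t\big)\le e^{-2nt^2}.\label{vc}
\end{equation}

\section{Consistency and rates of convergence}

We need two classical facts about polynomials. By the Remez inequality \cite[Section 5.1]{BE95}, if $f$ is real of degree at most $k$ and $J\subset[0,1]$ has Lebesgue measure $|J|>0$, then
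\begin{equation}
\|f\|_{[0,1]}\le(4/|J|)^k\,\|f\|_J.\label{remez}
\end{equation}
Secondly, suppose that $|f|\le2$ on the complex unit disc and $|f|\le\varepsilon\le1$ on $[1-\theta,1]$, where $0<\theta<1$. Then
\begin{equation}
|f(0)|\le2\varepsilon^{\theta/\pi}.\label{slit}
\end{equation}
This follows from the two-constants theorem, since the slit $[1-\theta,1]$ has harmonic measure $(2/\pi)\arcsin\{\theta/(2-\theta)\}\ge\theta/\pi$ at the centre of the slit disc \cite[Sections 4.3 and 4.5]{R95}.

For a threshold $x$ and $\zeta\in[0,1]^d$, let $z_{x,\zeta}\in{\cal Z}$ have $j$th component equal to $1$ on $(-\infty,x_j]$ and to $\zeta_j$ elsewhere. When all $\zeta_j$ equal $t$, we write $z_{x,t}$. Then
\begin{equation}
p(z_{x,t})=E\,t^{\#\{j:\,X_j>x_j\}}\label{pgf}
\end{equation}
is a probability generating function of degree at most $d$, whose value at $t=0$ is $F(x)$.

The next lemma is a quantitative form of Theorem \ref{ident}.

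\begin{lemma}
\label{stable}
Let $\|H-H'\|\le\eta$. Let $\Omega\subset{\cal Z}$ be closed under all the maps $z\mapsto z^A$, with $p,q\ge\gamma>0$ on $\Omega$. Suppose that
\begin{equation}
\min\big\{\|W_j(p',p)\|_\Omega,\ \|W_j(p',q)\|_\Omega\big\}\le\delta,\qquad j=1,\ldots,d,\label{dich}
\end{equation}
and put $\rho=(d\delta+\eta)/\gamma^2$. Then the following hold on $\Omega$.

{\rm (i)} For some set $A$ which does not depend on $z$,
$$\Big|p'-\frac{pq_A}{p_A}\Big|\le\rho,\qquad\Big|q'-\frac{qp_A}{q_A}\Big|\le\frac{2\rho}{\gamma^2},\qquad|pq_Aq_{A^c}-qp_Ap_{A^c}|\le2\rho.$$

{\rm (ii)} If both pairs are ordered, then $|p'-p|+|q'-q|\le9\rho/\gamma^2$.
\end{lemma}

{\bf Proof.} (i). Let $A=\{j:\|W_j(p',p)\|_\Omega>\delta\}$. The map $z\mapsto z^{-j}$ changes $p'/p$ by at most $\delta/\gamma^2$ if $j\notin A$, and changes $p'/q$ by at most $\delta/\gamma^2$ if $j\in A$. Removing coordinates one at a time, we obtain
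$$\Big|\frac{p'}{p}-\frac{p'_A}{p_A}\Big|\le\frac{|A^c|\,\delta}{\gamma^2},\qquad\Big|\frac{p'_A}{q_A}-1\Big|\le\frac{|A|\,\delta}{\gamma^2}.$$
Put $\tilde p=pq_A/p_A\in[\gamma^2,1]$. Multiplying the two inequalities by $p$ and $\tilde p$, respectively, and adding gives $|p'-\tilde p|\le\rho$. The second bound follows from $|\tilde pq'-pq|\le\rho+\eta\le2\rho$, on dividing by $\tilde p$.

The same argument with $(p,A)$ and $(q,A^c)$ exchanged gives $|p'-qp_{A^c}/q_{A^c}|\le\rho$. Comparing the two approximations of $p'$ and multiplying by $p_Aq_{A^c}\le1$ proves the third bound.

(ii). At $z^A$, the first bound reads $|p'_A-q_A|\le\rho$. Since $q'_A\le p'_A$,
$$p_Aq_A-\eta\le p'_Aq'_A\le(p'_A)^2\le q_A^2+2\rho.$$
Hence $0\le p_A-q_A\le3\rho/\gamma$. As $|p-\tilde p|\le p_A-q_A$, we obtain $|p'-p|\le4\rho/\gamma$. Finally, $p|q'-q|\le|p'-p|+\eta\le5\rho/\gamma$. \hfill $\Box$

\medskip
We first treat a fixed dimension. Let $\Delta=\min_j\|F_j-G_j\|$, with the convention $1/0=\infty$.

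\begin{theorem}
\label{fixed}
Let $d$ be fixed.

{\rm (i)} For every ordered pair, the ordered estimator satisfies
$$E\big(\|F_n-F\|+\|G_n-G\|\big)\le C_d\min\{n^{-1/4},\ n^{-1/2}/\Delta\}.$$

{\rm (ii)} For any fixed pair $(F,G)$, the supnorm distance from the unrestricted estimator to the nearest pair equivalent to $(F,G)$ tends to zero almost surely. It is $O_P(n^{-1/4})$, and it is $O_P(n^{-1/2})$ if $\Delta>0$.
\end{theorem}

{\bf Proof.} Take any $(F',G')$ and put $\eta=\|H-H'\|$. Let $\Omega$ consist of all $z_{x,\zeta}$ with $\zeta\in[1/2,1]^d$, so that we may take $\gamma=2^{-d}$.

On the segment joining two points of $\Omega$, both $W_j(p',p)$ and $W_j(p',q)$ are polynomials of degree at most $2d$ in a parameter $t\in[0,1]$. By \eqref{remez}, the absolute value of each is at least $12^{-2d}$ times its maximum, outside a set of measure at most $1/3$. Applying Lemma \ref{wronski} at a point outside both sets, and then varying the endpoints, gives
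$$\|W_j(p',p)\|_\Omega\,\|W_j(p',q)\|_\Omega\le8\cdot12^{4d}\,\eta.$$
If $\zeta_j=1/2$ and all other $\zeta_l$ equal $1$, then $W_j(p',q)-W_j(p',p)=\{F_j(x_j)-G_j(x_j)\}/2$. So the larger of the two norms is at least $\Delta/4$. Hence \eqref{dich} holds with $\delta=C_d\,\varepsilon(\eta)$, where $\varepsilon(\eta)=\min\{\eta^{1/2},\eta/\Delta\}$, and $\rho\le C_d\,\varepsilon(\eta)$. Moreover, by \eqref{remez} and \eqref{pgf}, any two distribution functions and their functionals satisfy
\begin{equation}
\|F'-F\|\le8^d\,\|p'-p\|_\Omega.\label{extrap}
\end{equation}
Part (i) now follows from Lemma \ref{stable}(ii), \eqref{mindist}, \eqref{vc} and the concavity of $\varepsilon$.

For (ii), call $A$ admissible if Lemma \ref{stable}(i) produces it along some sequence of pairs with $\eta\to0$. By that lemma and \eqref{extrap}, such a sequence is Cauchy in the supnorm. Its limit is a pair of distribution functions, whose functionals equal $pq_A/p_A$ and $qp_A/q_A$ on $\Omega$. This pair is equivalent to $(F,G)$, by \eqref{prod} and Theorem \ref{ident}.

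There are finitely many sets $A$, so only admissible ones occur when $\eta$ is small enough. In that case Lemma \ref{stable}(i) and \eqref{extrap} place $(F',G')$ within $C_d\,\varepsilon(\eta)$ of an equivalent pair. For the estimator, $\eta\to0$ almost surely and $\eta=O_P(n^{-1/2})$, by \eqref{mindist} and \eqref{vc}. \hfill $\Box$

\medskip
The constant in this proof is exponential in $d$, so the argument stops at $d$ of order $\log n$. To go further, consider the observable count
$$N(x)=\#\{j:U_j>x_j\}+\#\{j:V_j>x_j\}$$
and the set of thresholds of depth $s$,
$${\cal S}_n(s)=\big\{x:\ \pr\{N(x)>s\}\le1/n\big\}.$$
This set increases with $s$ and is the whole space for $s=2d$. With ${\cal S}={\cal S}_n(s)$, we use the loss
$$L_s(F',G')=\min\big\{\|F'-F\|_{\cal S}+\|G'-G\|_{\cal S},\ \|F'-G\|_{\cal S}+\|G'-F\|_{\cal S}\big\}.$$
Recall the definition of $r_n(s)$ in \eqref{main}.

\begin{theorem}
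\label{upper}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $d\le n^{1/6}$, and assume that either

{\rm (a)} $(F,G)$ is ordered and the ordered estimator is used, or

{\rm (b)} $(F,G)$ is $n^{-1/50}$-linked and the unrestricted estimator is used.

\noindent Then, with probability at least $1-1/n$,
$$L_s(F_n,G_n)\le Ce^{-c\,r_n(s)}\qquad\mbox{for all }s>0.$$
In case {\rm (a)} the bound holds without interchanging $F_n$ and $G_n$.
\end{theorem}

{\bf Proof.} Put $\eta=n^{-2/5}$ and $(F',G')=(F_n,G_n)$. Since $(d/n)^{1/2}\le n^{-5/12}$, \eqref{mindist} and \eqref{vc} show that $\|H'-H\|\le\eta$ with probability at least $1-1/n$. We fix a sample for which this holds, and the rest of the argument is deterministic.

The claim is trivial for $s>\log^2n$, and for $s<\log n$ it follows from the case $s=\log n$. So let $\log n\le s\le\log^2n$ and ${\cal S}={\cal S}_n(s)$. Set
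$$k=\lceil10^{-3}\log n\rceil,\qquad\theta=\frac{c_0\log n}{s},\qquad\Omega=\{z_{x,\zeta}:\ x\in{\cal S},\ \zeta\in[1-\theta,1]^d\}.$$
As $\theta s/k\le10^3c_0$, we can choose the absolute constant $c_0\le10^{-4}$ so small that
\begin{equation}
(16e\theta s/k)^k\le\eta^{1/2}.\label{c0}
\end{equation}
The set $\Omega$ is closed under the maps $z\mapsto z^A$. On it, $pq\ge E(1-\theta)^{N(x)}\ge e^{-2\theta s}/2$. Thus $p,q\ge\gamma=n^{-2c_0}/2$ on $\Omega$.

{\em Step 1: the fitted pair also has few exceedances.} Let $x\in{\cal S}$ and $t=e^{-1/(8s)}$, and take an integer $r$ with $\eta^{-1/2}\le4^r\le4\eta^{-1/2}$. When $N(x)\le s$ we have $1-t^{N(x)}\le1/8$, so that $E(1-t^{N(x)})^r\le8^{-r}+\eta$.

For each integer $i\ge0$, $Et^{iN(x)}$ is the value of $pq$ at $z_{x,t^i}$. By the binomial formula and \eqref{prod}, passing to the primed pair changes $E(1-t^{N(x)})^r$ by at most $2^r\eta$. When $N(x)>8s$ we have $1-t^{N(x)}>1/2$. Markov's inequality therefore gives
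\begin{equation}
\pr'\{N(x)>8s\}\le2^r(8^{-r}+2^{r+1}\eta)\le9\eta^{1/2}.\label{tail}
\end{equation}
The same bound holds under the true law, by the definition of ${\cal S}$.

{\em Step 2: approximation by polynomials of low degree.} Take $\bar z,\hat z\in\Omega$, with thresholds $\bar x,\hat x\in{\cal S}$, and put $z(t)=(1-t)\bar z+t\hat z$ for $0\le t\le1$. Let $Z$ have one of the laws $F$, $G$ or $F'$, and write the $j$th component of $z(t)$ at $Z_j$ as $1-w_j(t)$.

Each $w_j$ is affine in $t$, takes values in $[0,\theta]$, and vanishes unless $Z_j>\min\{\bar x_j,\hat x_j\}$. By \eqref{tail}, outside an event of probability at most $18\eta^{1/2}$, we have $\sum_jw_j(t)\le16\theta s$ for all $t$. Let $S_i(t)$ be the $i$th elementary symmetric polynomial in the $w_j(t)$. Outside the same event, the Bonferroni inequalities and \eqref{c0} give
$$\Big|\prod_j\{1-w_j(t)\}-\sum_{i<k}(-1)^iS_i(t)\Big|\le S_k(t)\le\frac{(16\theta s)^k}{k!}\le\eta^{1/2}.$$
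We integrate over the complement of the exceptional event, and bound the product by $1$ on the event itself. This shows that each of $p$, $q$ and $p'$, evaluated at $z(t)$, is within $19\eta^{1/2}$ of a polynomial in $t$ of degree less than $k$.

The same holds on the segment from $\bar z^{-j}$ to $\hat z^{-j}$. Hence, along $z(t)$, both $W_j(p',p)$ and $W_j(p',q)$ are within $C\eta^{1/2}$ of polynomials of degree at most $2k$.

{\em Step 3: separating the factors.} By Lemma \ref{wronski}, one of $|W_j(p',p)|$ and $|W_j(p',q)|$ is at most $(8\eta)^{1/2}$ on a set of values of $t$ of measure at least $1/2$. Apply \eqref{remez} to its polynomial approximation. It follows that the same function is bounded on the whole segment by
$$\delta=C\,64^k\eta^{1/2}.$$
Thus we cannot have both $|W_j(p',p)(\bar z)|>\delta$ and $|W_j(p',q)(\hat z)|>\delta$. Since $\bar z$ and $\hat z$ were arbitrary, \eqref{dich} holds.

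We have $d\eta^{1/2}\le n^{-1/30}$, $64^k\le64n^{0.0042}$ and $\gamma^{-4}\le16n^{0.0008}$. Therefore the quantity $\rho$ of Lemma \ref{stable} satisfies $9\rho/\gamma^2\le n^{-1/40}$ for $n\ge n_0$. In case (a), part (ii) of that lemma gives
\begin{equation}
|p'-p|+|q'-q|\le n^{-1/40}\quad\mbox{on }\Omega.\label{near}
\end{equation}

In case (b), take $A$ from part (i), and suppose that $j\in A$ and $l\notin A$. Let $x$ have all coordinates other than $j$ and $l$ equal to $\infty$. Then $N(x)\le4\le s$, so $x\in{\cal S}$. At $z_{x,t}$, the function $pq_Aq_{A^c}-qp_Ap_{A^c}$ is a polynomial in $t$ of degree at most $4$. It is bounded by $2\rho$ on $[1-\theta,1]$, and its value at $0$ is $(F_{\{j,l\}}G_jG_l-G_{\{j,l\}}F_jF_l)(x)$. As $\theta\ge c_0/\log n$, \eqref{remez} gives
$$\Gamma_{jl}\le2\rho\,(4/\theta)^4<n^{-1/50}$$
for $n\ge n_0$. So no edge joins $A$ to $A^c$, and by connectivity one of these sets is empty. Part (i) then gives \eqref{near}, after interchanging $F'$ and $G'$ if necessary.

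{\em Step 4: returning to the distribution functions.} For $x\in{\cal S}$, let $f(t)=(p'-p)(z_{x,t})$. By \eqref{pgf}, this polynomial is bounded by $2$ on the unit disc, and $f(0)=F'(x)-F(x)$. From \eqref{near} and \eqref{slit},
$$|F'(x)-F(x)|\le2n^{-\theta/(40\pi)}=2\exp\Big(-\frac{c_0\log^2n}{40\pi s}\Big).$$
The same argument applies to $G'-G$. \hfill $\Box$

\begin{remark}
{\rm (a) Theorem \ref{upper} reaches thresholds at which the empirical version of the product $F(x)G(x)$ vanishes. For example, if the coordinates of $Y$ exceed their thresholds independently with probability $s/(8d)$, then $G(x)\le e^{-s/8}$. For $\log n\ll s\ll\log^2n$, with high probability no observation satisfies $V\le x$. Nevertheless $F(x)$, which can be of order one, is estimated consistently when $x\in{\cal S}_n(s)$.

(b) We have not tried to optimize the constants or the exponents $1/6$ and $1/50$, and we make no claim about the cost of computing the estimators.}
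\end{remark}

\section{Optimality of the rates}

The rate $n^{-1/4}$ in Theorem \ref{fixed}(i) cannot be improved, for the reason found in \cite{DK19}. Let $X_1$ and $Y_1$ be Bernoulli with parameters $1/2-h$ and $1/2+h$, where $h\ge0$, and let all other coordinates be zero. The chi-squared divergence of one observation from the case $h=0$ is $16h^4$. Hence $h=0$ and $h=cn^{-1/4}$ cannot be distinguished reliably.

The bound of Theorem \ref{upper} is sharp for a different reason. A random fluctuation in the number of exceedances of $Y$ can hide those of $X$.

\begin{theorem}
\label{lower}
There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $s\ge2$ and $d\ge\min\{s^2/\log n,\ \log^3n\}$. For every estimator $(\hat F,\hat G)$ there is a pair $(F,G)$, both ordered and $n^{-1/50}$-linked, for which
$$E\,L_s(\hat F,\hat G)\ge c\,e^{-Cr_n(s)}.$$
\end{theorem}

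{\bf Proof.} By monotonicity in $s$, we may assume that $s\le\log^2n$. We construct two ordered and linked pairs, and a point $x^*$ which belongs to ${\cal S}_n(s)$ under both. Their laws for one observation will be within $1/(2n)$ in total variation.

The loss $L_s$ bounds the error in estimating $(F+G)(x^*)$. By Le Cam's two-point inequality, the risk under one of the pairs is then at least a quarter of the difference between the two values of $(F+G)(x^*)$.

Put $k=\lceil\log(2n)\rceil$, and suppose first that $s<6400k$. Let all coordinates of $X$ equal one Bernoulli$(1/4)$ variable. Let all coordinates of $Y$ equal one Bernoulli variable with parameter $1/2$ or $1/2+1/(2n)$, and take $x^*=(0,\infty,\ldots,\infty)$. Both pairs are ordered, all $\Gamma_{jl}\ge1/20$, and $N(x^*)\le2$. The risk is at least $1/(8n)$, which suffices because $r_n(s)\ge c\log n$ in this range.

From now on let $s\ge6400k$, and set
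$$d_0=\Big\lceil\frac{s^2}{\log n}\Big\rceil\le d,\qquad w=\frac{s}{8d_0},\qquad\lambda=\frac{w}{100},\qquad u=\lambda d_0=\frac{s}{800}.$$
Then $1/(16\log n)\le w\le10^{-3}$, $48d_0w^2\le k$ and $8k\le u\le k^2$.

Draw independent parameters $a\in[0,\lambda]$ and $b\in[w,3w]$ from laws specified below. Given these, let $X_1,\ldots,X_{d_0}$ be independent Bernoulli$(a)$ variables and let $Y_1,\ldots,Y_{d_0}$ be independent Bernoulli$(b)$ variables. For $l>d_0$, put $X_l=X_1$ and $Y_l=Y_1$. Let $x^*_j=0$ for $j\le d_0$, and $x^*_j=\infty$ otherwise.

Since $a\le b$, the pair is ordered. Also $E2^{N(x^*)}\le e^{4d_0w}=e^{s/2}$, so that $\pr\{N(x^*)>s\}\le e^{s/2}2^{-s}\le1/n$. Thus $x^*\in{\cal S}_n(s)$.

{\em Step 1: two laws for $a$.} Let $P$ be a best uniform approximation to $(1-a)^{d_0}$ on $[0,\lambda]$ among polynomials of degree less than $k$, and let $e_*$ be its error. Put $\xi=4k/u\le1/2$. On $[\xi^2\lambda,\lambda]$ we have $|P|\le e_*+e^{-16k^2/u}$. Chebyshev's bound for the growth of a polynomial outside an interval \cite[Section 5.1]{BE95} gives
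$$1-e_*\le P(0)\le\big(e_*+e^{-16k^2/u}\big)\Big(\frac{1+\xi}{1-\xi}\Big)^k\le\big(e_*+e^{-16k^2/u}\big)\,e^{12k^2/u}.$$
As $k^2/u\ge1$, it follows that $e_*\ge e^{-12k^2/u}/3\ge e^{-Cr_n(s)}/3$.

By the Hahn--Banach and Riesz theorems, there are probability measures $\alpha_+$ and $\alpha_-$ on $[0,\lambda]$, with equal moments of all orders less than $k$, such that
$$\int(1-a)^{d_0}\,d(\alpha_+-\alpha_-)(a)=2e_*.$$
These are our two laws for $a$. The corresponding values of $F(x^*)$ differ by $2e_*$.

{\em Step 2: one law for $b$.} Under both pairs, let $b=w\xi_0+(w/k)\sum_{i=1}^k\xi_i$ with independent summands. Here $\xi_1,\ldots,\xi_k$ are uniform on $[0,1]$, and $\xi_0$ has an infinitely differentiable density supported in $[1,2]$, with variance at least $1/100$. The density $\beta$ of $b$ is smooth. Placing one derivative on each of $r$ uniform factors in the convolution gives
\begin{equation}
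\int|\beta^{(r)}|\le(2k/w)^r,\qquad0\le r\le k.\label{spline}
\end{equation}

To check that the pairs are linked, evaluate all marginals at $0$. For distinct $j,l\le d_0$,
$$\Gamma_{jl}\ge F_1(0)^2\,\var(b)-G_1(0)^2\,\var(a)\ge w^2/200-\lambda^2\ge w^2/300.$$
For $l>d_0$, we have $\Gamma_{1l}\ge F_1(0)G_1(0)\{F_1(0)-G_1(0)\}\ge w/4$. Both bounds exceed $n^{-1/50}$ for $n\ge n_0$.

{\em Step 3: the observed laws are close.} One observation is equivalent to the vector $(X_j+Y_j)_{j\le d_0}$. Given $a$ and $\sigma=a+b$, its coordinates are independent, with probabilities
$$\mu(\sigma,a)=(1-\sigma+\nu,\ \sigma-2\nu,\ \nu),\qquad\nu=a(\sigma-a),$$
for the values $0$, $1$ and $2$. Its law given $a$ alone is therefore
$$\Phi(a)=\int_w^{4w}\mu(\sigma,a)^{\otimes d_0}\,\beta(\sigma-a)\,d\sigma.$$
Let $\|\cdot\|_1$ denote the sum of the absolute values of the entries. For complex $a$ with $|a|\le2w$, we have $|\nu|\le12w^2$, and hence
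$$\|\mu(\sigma,a)^{\otimes d_0}\|_1\le(1+4|\nu|)^{d_0}\le e^{48d_0w^2}\le e^k.$$
Cauchy's estimate on circles of radius $w$ now gives $\|\partial_a^r\mu(\sigma,a)^{\otimes d_0}\|_1\le e^k(k/w)^r$ for $a\in[0,\lambda]$ and $r\le k$. By Leibniz's rule and \eqref{spline},
$$\|\Phi^{(k)}(a)\|_1\le e^k(3k/w)^k,\qquad a\in[0,\lambda].$$
On this interval, $\Phi$ thus differs from its Taylor polynomial of degree $k-1$ at $0$ by at most
$$\frac{e^k(3k\lambda/w)^k}{k!}\le\Big(\frac{3e^2}{100}\Big)^k\le e^{-k}.$$
The Taylor polynomial has the same integral under $\alpha_+$ and $\alpha_-$. Consequently $\|\int\Phi\,d(\alpha_+-\alpha_-)\|_1\le2e^{-k}$, and the two observed laws are within $e^{-k}\le1/(2n)$ in total variation. The risk is therefore at least $e_*/2$. \hfill $\Box$

\begin{corollary}
\label{cor}
Let $R_n(s)$ be the minimax risk for the loss $L_s$, either over all ordered pairs or over all $n^{-1/50}$-linked pairs. The numbers $d$ and $s\ge2$ may depend on $n$.

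{\rm (i)} If $\log^3n\le d\le n^{1/6}$, then \eqref{main} holds for $n\ge n_0$. In this range, $R_n(s)\to0$ if and only if $s=o(\log^2n)$.

{\rm (ii)} The risk $R_n(2d)$ on the whole space tends to zero if $d=o(\log^2n)$. It is bounded away from zero if $d\ge\log^3n$ and $n\ge n_0$.
\end{corollary}

{\bf Proof.} The exceptional event in Theorem \ref{upper} adds at most $2/n\le2e^{-r_n(s)}$ to the risk. Both parts now follow from Theorems \ref{upper} and \ref{lower}. \hfill $\Box$

\begin{remark}
{\rm (a) For $s\ge6400k$, the two pairs in the proof of Theorem \ref{lower} have the same $G$. The impossibility statements of Corollary \ref{cor} therefore hold even when $G$ is known. They also hold for distributions with densities. Indeed, subtract an independent uniform variable on $(0,1)$ from each coordinate. This preserves the ordering and all probabilities at the thresholds used, and it adds no information.

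(b) We have not determined the critical dimension for estimation on the whole space, which part (ii) places between $\log^2n$ and $\log^3n$. The construction needs $d$ at least of order $s^2/\log n$, because a coordinate at which both measurements exceed the threshold reveals an exceedance of $X$. We do not know whether such coordinates can be used to improve Theorem \ref{upper}, for arbitrary $G$, in smaller dimensions.}
\end{remark}

\end{document}
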